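\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amssymb,amsmath,colonequals,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{conj}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\vnorm}[1]{\|#1\|}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\embolden}[1]{\textbf{#1}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\fopt}{f_{\rm opt}}

\begin{document}

\title{Higher Order Sphere Valued Noise Stability and a Gaussian Waist Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{noise stability, Borell inequality, waist inequality, Fourier tails, polyharmonic maps}

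\begin{abstract}
For each $k\geq2$, we prove a sharp dimension-free inequality for a higher order version of Gaussian noise stability: if $F\colon\R^{n}\to\R^{k}$ has an atomless distribution, then for some $y\in\R^{k}$ the direction of $F-y$ is no more stable than the function $x/\vnorm{x}$ on $\R^{k}$.  The corresponding statement for $k=1$ is Borell's inequality for sets of measure $1/2$.  The same bound holds for every $S^{k-1}$-valued function that is odd or, more generally, equivariant under an elementary abelian group fixing no point of the sphere.  For such functions we deduce sharp Sobolev inequalities of every order $0<s<k/2$, and the positive correlation inequality conjectured by Hwang, Neeman, Parekh, Thompson and Wright.  Their negative correlation conjecture follows with no symmetry assumption.

The proof combines a Lefschetz hyperplane theorem for noise stability with a sharp weighted Poincar\'{e} inequality.  The former also shows that an odd $S^{k-1}$-valued function has Hermite weight at least $c_{k}d^{-k/2}$ above degree $d$, where the exponent is optimal.  The latter also shows that $x/\vnorm{x}$ uniquely minimizes the Euclidean Sobolev energy of every order $0<s<k/2$, among its compactly supported sphere valued perturbations.
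\end{abstract}
\maketitle

\section{Introduction}\label{secintro}

Among sets of a given Gaussian measure, a half space is the most likely to contain both of two positively correlated Gaussian vectors.  This is Borell's inequality \cite{borell85}.  For sets of measure $1/2$, it can be restated in a way that mentions no constraint: if $F\colon\R^{n}\to\R$ has no atoms, then for some $y\in\R$ (a median of $F$), the function $\mathrm{sign}(F-y)$ is no more noise stable than $\mathrm{sign}(x_{1})$.  In this form it resembles Gromov's waist theorem \cite{gromov03}, which finds a large fiber of any continuous map $F\colon\R^{n}\to\R^{k}$.

We prove a sharp inequality of this kind for every $k\geq2$, with the sign of $F-y$ replaced by its direction in $S^{k-1}$.  Sphere valued noise stability was introduced by Hwang, Neeman, Parekh, Thompson and Wright \cite{hwang21} in connection with Quantum MAX-CUT, and it was studied further by Heilman \cite{heilman23,heilman26}.  These works concern one particular average of the Hermite spectrum of a function.  That average is well suited to a jump across a hypersurface, but it hardly detects a singularity of codimension $k\geq3$, which has finite Dirichlet energy.  We therefore use a noise stability whose order grows with $k$.  The resulting inequality compares the entire Hermite spectrum of an odd function with that of $x/\vnorm{x}$, and it has consequences at high degrees that ordinary noise stability bounds cannot give.

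\subsection{Some Notation}

Let $B^{k}$ be the closed unit ball of $\R^{k}$ and let $S^{k-1}$ be its boundary.  We write $\gamma_{n}$ for the standard Gaussian measure on $\R^{n}$, $\E_{\gamma}$ for the corresponding expected value, and $\langle f,g\rangle_{\gamma}\colonequals\E_{\gamma}\langle f,g\rangle$, $\vnorm{f}_{\gamma}^{2}\colonequals\langle f,f\rangle_{\gamma}$.  All functions are measurable.  If $f\in L_{2}(\gamma_{n};\R^{k})$, then $f^{=d}$ is its projection onto the Hermite polynomials of degree $d$, and
$$W_{d}(f)\colonequals\vnorm{f^{=d}}_{\gamma}^{2}.$$
We let $\chi_{j}^{2}$ denote a chi-squared random variable with $j$ degrees of freedom, with $\chi_{0}^{2}\colonequals0$.  Two such variables in the same expression are always independent.  Finally,
$$\fopt(x)\colonequals x/\vnorm{x},\qquad\forall\,x\in\R^{k}\setminus\{0\}.$$

\begin{definition}[\embolden{Noise Stability}]
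Let $-1<\rho<1$, and let $X,Y$ be standard Gaussian vectors with $\E X_{i}Y_{j}=\rho\delta_{ij}$.  The \textbf{noise stability} of $f$ is
$$\Stab_{\rho}(f)\colonequals\E\langle f(X),f(Y)\rangle=\sum_{d\geq0}\rho^{d}\,W_{d}(f).$$
\end{definition}

\subsection{Vector-Valued Borell Inequality}

Our starting point is the following conjecture, in the form considered in \cite{heilman23}.

\begin{conj}[{\cite{hwang21}}]\label{conj1}
Let $n\geq k\geq1$ and let $f\colon\R^{n}\to S^{k-1}$.
\begin{itemize}
\item If $0<\rho<1$ and $\E_{\gamma}f=0$, then $\Stab_{\rho}(f)\leq\Stab_{\rho}(\fopt)$.
\item If $-1<\rho<0$, then $\Stab_{\rho}(f)\geq\Stab_{\rho}(\fopt)$.
\end{itemize}
\end{conj}

In \cite{hwang21}, the second part was proved for $n=k$, and the first part was reduced to $n=k$ by the second variation method of Heilman and Tarter \cite{heilman20}.  That method compares $f$ with its translates.  The second part of the conjecture is a statement about odd functions, and a translate of an odd function is usually not odd, so the two results do not combine.  Heilman proved both parts for $k=3$ and $\abs{\rho}<.104$ in \cite{heilman23}.  In \cite{heilman26} he extended the range to $\abs{\rho}\leq.5843$ when $k=3$, and to $\abs{\rho}\leq3/5$ when $k>3$.

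\subsection{Our Results}

\begin{definition}[\embolden{Noise Stability of Order $k$}]\label{hodef}
Let $0<\rho<1$ and put $t\colonequals\rho^{2}/(1-\rho^{2})$.  Define
$$\Stab_{\rho}^{(k)}(f)\colonequals\sum_{d\geq0}\lambda_{d}\,W_{d}(f),\qquad\lambda_{d}\colonequals\P\big(\chi_{d}^{2}\leq t\chi_{k+1}^{2}\big).$$
\end{definition}

The sequence $\lambda_{d}$ decreases from $\lambda_{0}=1$ to $0$.  If $\mathrm{B}$ denotes the beta function, then
\begin{equation}\label{beta}
\P(\chi_{i}^{2}\leq t\chi_{j}^{2})=\frac{1}{\mathrm{B}(i/2,j/2)}\int_{0}^{\rho^{2}}w^{i/2-1}(1-w)^{j/2-1}\,\d w,\qquad\forall\,i,j\geq1.
\end{equation}
So $\Stab_{\rho}^{(1)}=\Stab_{\rho}$, and $\Stab_{\rho}^{(3)}=\Stab_{\rho}+\frac{1}{2}\rho(1-\rho^{2})\frac{\d}{\d\rho}\Stab_{\rho}$.

\begin{definition}[\embolden{Sweepouts and Folded Functions}]\label{sweepdef}
A \textbf{sweepout} is a family of functions $f_{a}\colon\R^{n}\to B^{k}$, $a\in B^{k}$, that is continuous in $a$ with respect to $\vnorm{\cdot}_{\gamma}$, and such that $f_{a}$ is the constant function $a$ whenever $a\in S^{k-1}$.

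A function $f\colon\R^{n}\to B^{k}$ is \textbf{folded} if some group $G=(\mathbb{Z}/p\mathbb{Z})^{r}$, with $p$ prime, acts orthogonally on $\R^{n}$ and on $\R^{k}$, no nonzero vector of $\R^{k}$ is fixed by all of $G$, and $f(gx)=gf(x)$ for all $g\in G$ and a.e. $x\in\R^{n}$.
\end{definition}

Every odd function is folded, and every folded function has mean zero.

\begin{theorem}[\embolden{Main}]\label{thm1}
Let $k\geq2$, $n\geq1$ and $0<\rho<1$.  Consider the inequality
\begin{equation}\label{main}
\Stab_{\rho}^{(k)}(f)\leq\Stab_{\rho}^{(k)}(\fopt)=\P\big(\chi_{1}^{2}\leq t\chi_{k}^{2}\big).
\end{equation}
\begin{itemize}
\item[(i)] Every sweepout contains a function $f$ satisfying \eqref{main}.
\item[(ii)] Let $F\colon\R^{n}\to\R^{k}$ satisfy $\gamma_{n}(F^{-1}(y))=0$ for all $y\in\R^{k}$.  Then there exists $y\in\R^{k}$ such that $f\colonequals(F-y)/\vnorm{F-y}$ satisfies \eqref{main}.  When $n=k$ and $F(x)=x$, no choice of $y$ gives strict inequality.
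\item[(iii)] Every folded function $f\colon\R^{n}\to B^{k}$ satisfies \eqref{main}.
\end{itemize}
\end{theorem}

The function found in (i) and (ii) may depend on $\rho$.  In (iii), one function satisfies \eqref{main} for all $\rho$.  So, if $f\colon\R^{n}\to S^{k-1}$ is folded and $N$ is a random degree with $\P(N=d)=W_{d}(f)$, then
\begin{equation}\label{dom}
\chi_{N}^{2}/\chi_{k+1}^{2}\quad\mbox{stochastically dominates}\quad\chi_{1}^{2}/\chi_{k}^{2},
\end{equation}
and the two distributions agree when $f=\fopt$.  Each monotone test function in \eqref{dom} gives a sharp inequality.  We record two examples.

\begin{cor}[\embolden{Sharp Sobolev Inequalities}]\label{cor1}
Let $k\geq2$ and let $f\colon\R^{n}\to S^{k-1}$ be folded.  If $0<s<k/2$, then
$$\sum_{d\geq1}\frac{\Gamma(\frac{d}{2}+s)}{\Gamma(\frac{d}{2})}\,W_{d}(f)\geq
\frac{\Gamma(\frac{1}{2}+s)\,\Gamma(\frac{k}{2}-s)\,\Gamma(\frac{k+1}{2})}{\Gamma(\frac{1}{2})\,\Gamma(\frac{k}{2})\,\Gamma(\frac{k+1}{2}-s)}.$$
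Equality holds if and only if $f(x)=\fopt(Mx)$ a.e., for a $k\times n$ matrix $M$ with $MM^{T}=I$.  If $s=k/2$, the sum is infinite.
\end{cor}

For instance, when $k\geq5$ and $s=2$, the inequality reads
$$\E_{\gamma}\vnorm{\nabla^{2}f}^{2}+3\,\E_{\gamma}\vnorm{\nabla f}^{2}\geq\frac{3(k-1)(k-3)}{(k-2)(k-4)}.$$

\begin{cor}[\embolden{Ordinary Noise Stability}]\label{cor2}
Let $k\geq2$ and let $f\colon\R^{n}\to B^{k}$.
\begin{itemize}
\item If $0<\rho<1$ and $f$ is folded, then $\Stab_{\rho}(f)\leq\Stab_{\rho}(\fopt)$.
\item If $-1<\rho<0$, then $\Stab_{\rho}(f)\geq\Stab_{\rho}(\fopt)$.
\end{itemize}
The equality cases are those of Corollary \ref{cor1}.
\end{cor}

The second item supplies the Gaussian inequality assumed in the hardness results of \cite[Theorem 1.2]{hwang21}, including the case of rank two MAX-CUT that is not covered by \cite{heilman26}.

The two ingredients of Theorem \ref{thm1} each have an application of their own.  The first is a sphere valued version of Bourgain's tail bound for Boolean functions \cite{bourgain02}, whose sharp form $d^{-1/2}$ is due to Kindler, Kirshner and O'Donnell \cite{kindler18}.

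\begin{theorem}[\embolden{Fourier Tails}]\label{thm2}
For each $k\geq2$ there exist $c_{k},C_{k}>0$ such that the following hold for all $d,n\geq1$.
\begin{itemize}
\item[(i)] If $f\colon\R^{n}\to S^{k-1}$ is folded, then $\sum_{j>d}W_{j}(f)\geq c_{k}d^{-k/2}$.
\item[(ii)] $\sum_{j>d}W_{j}(\fopt)\leq C_{k}d^{-k/2}$.
\item[(iii)] There exists $\epsilon=\epsilon(k,d)>0$ such that, if $f\colon\{-1,1\}^{n}\to S^{k-1}$ is odd and its influences $\sum_{S\ni i}\vnorm{\widehat{f}(S)}^{2}$ are all at most $\epsilon$, then $\sum_{\abs{S}>d}\vnorm{\widehat{f}(S)}^{2}\geq\frac{1}{2}c_{k}d^{-k/2}$.
\end{itemize}
\end{theorem}

The second application concerns Lebesgue measure and assumes no symmetry.  Let $0<s<k/2$, and suppose that $u\colon\R^{k}\to S^{k-1}$ and that $v\colonequals u-\fopt$ has compact support.  The energy of order $s$ of $u$, relative to $\fopt$, is
$$\mathcal{E}_{s}(u)\colonequals\int_{\R^{k}}\vnorm{\xi}^{2s}\vnorm{\widehat{v}(\xi)}^{2}\,\d\xi+2\int_{\R^{k}}\langle v,(-\Delta)^{s}\fopt\rangle\,\d x\in(-\infty,\infty].$$
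Here $\widehat{v}$ is the unitary Fourier transform.  If $s$ is an integer and $u\in W^{s,2}_{\rm loc}$, then integration by parts gives $\mathcal{E}_{s}(u)=\int_{\R^{k}}(\vnorm{\nabla^{s}u}^{2}-\vnorm{\nabla^{s}\fopt}^{2})\,\d x$.

\begin{theorem}[\embolden{Minimality of $x/\vnorm{x}$ at All Orders}]\label{thm3}
Let $k\geq2$ and $0<s<k/2$.  If $u\colon\R^{k}\to S^{k-1}$ agrees with $\fopt$ outside a bounded set, then $\mathcal{E}_{s}(u)\geq0$, with equality only when $u=\fopt$ a.e.
\end{theorem}

The range $s<k/2$ is exactly the range in which $\fopt$ has locally finite energy.  The case $s=1$ is due to Brezis, Coron and Lieb \cite{brezis86} for $k=3$, and to Lin \cite{lin87} for all $k\geq3$; see also \cite{coron89}.  For $s=2$ see Hong and Wang \cite{hong05}, and for $k=2$, $s=1/2$ see Millot and Pegon \cite{millot20}.

\begin{remark}
The bounds in Conjecture \ref{conj1} do not by themselves give results such as Theorem \ref{thm2}.  When $k\geq3$, we have $\sum_{d}dW_{d}(\fopt)=\frac{k-1}{k-2}\leq2$, so $\Stab_{\rho}(\fopt)\geq\rho^{2}$ for $0<\rho<1$ by Jensen's inequality.  Those bounds would therefore allow all of the weight of $f$ to lie in degree three.
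\end{remark}

\begin{remark}
We do not prove the first part of Conjecture \ref{conj1} for arbitrary mean zero functions, and it cannot be obtained from \eqref{dom}.  Indeed, let $\theta(x)\colonequals2\pi\gamma_{1}((-\infty,x_{1}])$.  The function $(\cos\theta,\sin\theta,0,\ldots,0)$ has mean zero and bounded derivatives of every order, so its Hermite weights decay faster than any power.  Thus ``folded'' cannot be replaced by ``mean zero'' in Theorem \ref{thm1}(iii) or Theorem \ref{thm2}(i).
\end{remark}

\subsection{Outline of the Proof}

For a bounded sequence $q\colon\N\to[0,\infty)$, where $\N=\{0,1,\ldots\}$, denote $S_{q}(f)\colonequals\sum_{d}q(d)W_{d}(f)$.

\begin{theorem}[\embolden{Dimension Reduction}]\label{thm9}
Let $q\colon\N\to[0,\infty)$ be nonincreasing and let $\omega\in L_{2}(\gamma_{k};\R)$.  Define
$$S^{*}\colonequals\sup\big\{S_{q}(g)\colon\ g\colon\R^{k}\to B^{k},\ \E_{\gamma}[\omega g]=0\big\}.$$
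Then, for every $n\geq1$, each sweepout on $\R^{n}$ contains a function $f$ with $S_{q}(f)\leq S^{*}$, and each folded $f\colon\R^{n}\to B^{k}$ satisfies $S_{q}(f)\leq S^{*}$.
\end{theorem}

The reductions in \cite{heilman20,hwang21,heilman23} preserve the mean, which corresponds to $\omega=1$.  Here $\omega$ is arbitrary, and we will concentrate it near the origin.  We use the instability of translations from those papers, but we apply it to all critical points rather than to an optimizer.  Morse theory then moves a whole family of functions from $\R^{n}$ to $\R^{k}$, as in the proofs of the Lefschetz hyperplane theorem by Andreotti--Frankel and Bott (see \cite{bott59} and \cite[\S7]{milnor63}).  The Borsuk--Ulam theorem selects a member of the family with $\E_{\gamma}[\omega g]=0$.  This last step is in the spirit of Hersch's balancing argument \cite{hersch70}, which Karpukhin and Stern \cite{karpukhin24} applied to sweepouts on surfaces.  Theorem \ref{thm9} is proved in Section \ref{secdim}.

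Sections \ref{secpre} and \ref{seceig} solve the resulting problem on $\R^{k}$.  The eigenvalues $\lambda_{d}$ are chosen so that the Lagrange multiplier of $\fopt$ is one minus a mixture of Gaussians.  Multiplication by such a mixture has a nonnegative matrix in a signed Hermite basis, and the Schur test then applies with explicit test vectors.  A different nonnegative matrix, in the radial Laguerre basis, is estimated numerically in \cite{heilman26}.

\section{Preliminaries: Hermite Coefficients}\label{secpre}

In this section and the next, $k\geq2$ and $0<\rho<1$ are fixed, functions are defined on $\R^{k}$, and
$$z\colonequals\rho^{2},\qquad t=\frac{z}{1-z},\qquad b\colonequals\frac{k+1}{2},\qquad V(x)\colonequals\P\big(\chi_{1}^{2}>t\vnorm{x}^{2}\big).$$
Writing a planar Gaussian vector in polar coordinates gives Craig's formula
\begin{equation}\label{craig}
V(x)=\frac{2}{\pi}\int_{0}^{\pi/2}e^{-t\vnorm{x}^{2}/(2\sin^{2}\theta)}\,\d\theta.
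\end{equation}
A change of variables in the density of $\chi_{1}^{2}$ gives
\begin{equation}\label{trunc}
\frac{V(x)}{\vnorm{x}}=\frac{1}{\sqrt{2\pi}}\int_{t}^{\infty}e^{-\tau\vnorm{x}^{2}/2}\,\frac{\d\tau}{\sqrt{\tau}},\qquad
\frac{1}{\vnorm{x}}=\frac{1}{\sqrt{2\pi}}\int_{0}^{\infty}e^{-\tau\vnorm{x}^{2}/2}\,\frac{\d\tau}{\sqrt{\tau}}.
\end{equation}

Define the Hermite polynomials by $e^{yx-y^{2}/2}=\sum_{j}H_{j}(x)y^{j}/j!$.  Each $\alpha\in\N^{k}$ can be written uniquely as $\alpha=2\beta+\sigma$ with $\beta\in\N^{k}$ and $\sigma\in\{0,1\}^{k}$.  We call $\sigma$ the \textbf{parity} of $\alpha$.  With the usual multi-index notation, put
$$e_{\alpha}(x)\colonequals\frac{(-1)^{\abs{\beta}}}{\sqrt{\alpha!}}\prod_{i=1}^{k}H_{\alpha_{i}}(x_{i}),\qquad c_{\alpha}\colonequals\frac{\sqrt{\alpha!}}{2^{\abs{\beta}}\beta!}.$$
The functions $e_{\alpha}$ form an orthonormal basis of $L_{2}(\gamma_{k})$.  For $0\leq w<1$, let $\E_{w}$ denote expected value for the centered Gaussian measure with covariance $(1-w)I$.  Then
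\begin{equation}\label{tilt}
\E_{\gamma}\big[e^{-\tau\vnorm{x}^{2}/2}\varphi\big]=(1-w)^{k/2}\,\E_{w}\varphi,\qquad w=\frac{\tau}{1+\tau}.
\end{equation}

\begin{lemma}\label{lemma1}
Let $\alpha=2\beta+\sigma$ and $\alpha'=2\beta'+\sigma'$.  Then
\begin{equation}\label{coef}
\E_{w}[x^{\sigma}e_{\alpha}]=c_{\alpha}w^{\abs{\beta}}(1-w)^{\abs{\sigma}}.
\end{equation}
Moreover, $\E_{w}[e_{\alpha}e_{\alpha'}]$ is zero if $\sigma\neq\sigma'$, it is nonnegative if $\sigma=\sigma'$, and it is at least $(\E_{w}e_{\alpha})(\E_{w}e_{\alpha'})$ if $\sigma=\sigma'=0$.
\end{lemma}
\begin{proof}
All of these quantities factor over the coordinates, so it suffices to work on $\R$.  There,
$$\E_{w}\big[e^{y_{1}x-y_{1}^{2}/2}e^{y_{2}x-y_{2}^{2}/2}\big]=e^{-wy_{1}^{2}/2}\,e^{-wy_{2}^{2}/2}\,e^{(1-w)y_{1}y_{2}}.$$
Comparing coefficients of $y_{1}^{\alpha}y_{2}^{\alpha'}$ gives
$$\E_{w}[e_{\alpha}e_{\alpha'}]=\sqrt{\alpha!\,\alpha'!}\,\sum_{j}\frac{(1-w)^{j}}{j!}\cdot\frac{(w/2)^{(\alpha-j)/2}}{((\alpha-j)/2)!}\cdot\frac{(w/2)^{(\alpha'-j)/2}}{((\alpha'-j)/2)!},$$
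where $0\leq j\leq\min(\alpha,\alpha')$ and $j\equiv\alpha\equiv\alpha'\pmod 2$.  The signs cancel since $(\alpha+\alpha')/2-j\equiv\beta+\beta'\pmod 2$.  Taking $\alpha'=\sigma$ gives \eqref{coef}.  Every term is nonnegative, and when $\sigma=\sigma'=0$ the term $j=0$ equals $(\E_{w}e_{\alpha})(\E_{w}e_{\alpha'})$.
\end{proof}

Define the weighted covariance
$$C(\varphi,\psi)\colonequals\E_{\gamma}[V\varphi\psi]-\frac{\E_{\gamma}[V\varphi]\,\E_{\gamma}[V\psi]}{\E_{\gamma}V}.$$
It is a bounded symmetric bilinear form on $L_{2}(\gamma_{k})$.

\begin{lemma}\label{lemma2}
We have $C(e_{\alpha},e_{\alpha'})\geq0$ for all $\alpha,\alpha'$, and $C(e_{\alpha},e_{\alpha'})=0$ when the parities differ.  Also,
\begin{equation}\label{meanbd}
\E_{\gamma}[Ve_{2\beta}]\geq c_{2\beta}\,z^{\abs{\beta}}\,\E_{\gamma}V,\qquad\forall\,\beta\in\N^{k}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{craig} and \eqref{tilt}, there is a probability measure $\nu$ on $[z,1)$ such that $\E_{\gamma}[V\varphi]/\E_{\gamma}V=\int\E_{w}\varphi\,\d\nu(w)$ for all polynomials $\varphi$.  Now \eqref{meanbd} follows from \eqref{coef}.  If $\alpha$ or $\alpha'$ has nonzero parity, then the subtracted term in $C(e_{\alpha},e_{\alpha'})$ vanishes, and Lemma \ref{lemma1} gives the assertion.  Otherwise, Lemma \ref{lemma1} gives
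$$\frac{C(e_{2\beta},e_{2\beta'})}{\E_{\gamma}V}\geq c_{2\beta}c_{2\beta'}\Big(\int w^{\abs{\beta}+\abs{\beta'}}\d\nu-\int w^{\abs{\beta}}\d\nu\int w^{\abs{\beta'}}\d\nu\Big).$$
The right side is nonnegative, since two nondecreasing functions of $w$ have nonnegative covariance.
\end{proof}

\section{Eigenvalue Bounds}\label{seceig}

Our test vectors are the Hermite coefficients of $\psi_{\sigma}(x)\colonequals x^{\sigma}/\vnorm{x}$.  Let $\alpha=2\beta+\sigma$, and abbreviate $m\colonequals\abs{\beta}$, $\ell\colonequals\abs{\sigma}$.  Since $\tau^{-1/2}\d\tau=w^{-1/2}(1-w)^{-3/2}\d w$, equations \eqref{trunc}, \eqref{tilt} and \eqref{coef} give
\begin{equation}\label{psi}
\begin{aligned}
y_{\alpha}\colonequals\E_{\gamma}[\psi_{\sigma}e_{\alpha}]&=\frac{c_{\alpha}}{\sqrt{2\pi}}\int_{0}^{1}w^{m-1/2}(1-w)^{b+\ell-2}\,\d w,\\
\E_{\gamma}[V\psi_{\sigma}e_{\alpha}]&=\frac{c_{\alpha}}{\sqrt{2\pi}}\int_{z}^{1}w^{m-1/2}(1-w)^{b+\ell-2}\,\d w.
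\end{aligned}
\end{equation}
In particular $0<y_{\alpha}<\infty$, since $b>1$.

\begin{lemma}\label{lemma3}
If $\alpha$ has parity $\sigma$, then $C(e_{\alpha},\psi_{\sigma})\leq(1-\lambda_{\abs{\alpha}})y_{\alpha}$, with equality when $\abs{\sigma}=1$.
\end{lemma}
\begin{proof}
Suppose $\ell\geq1$.  Then $\E_{\gamma}[Ve_{\alpha}]=0$, so
$$\frac{C(e_{\alpha},\psi_{\sigma})}{y_{\alpha}}\stackrel{\eqref{psi}\wedge\eqref{beta}}{=}\P\big(\chi_{2m+1}^{2}>t\chi_{k+2\ell-1}^{2}\big)\leq\P\big(\chi_{2m+\ell}^{2}>t\chi_{k+1}^{2}\big)=1-\lambda_{\abs{\alpha}},$$
with equality when $\ell=1$.

Suppose $\ell=0$.  If $m=0$, both sides of the claimed inequality vanish, so let $m\geq1$.  Put $A_{m}(z)\colonequals\int_{z}^{1}w^{m-1/2}(1-w)^{b-2}\,\d w$.  By \eqref{psi} and \eqref{meanbd},
$$C(e_{\alpha},\psi_{0})\leq\frac{c_{\alpha}}{\sqrt{2\pi}}\big(A_{m}(z)-z^{m}A_{0}(z)\big),\qquad y_{\alpha}=\frac{c_{\alpha}}{\sqrt{2\pi}}A_{m}(0).$$
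By \eqref{beta}, it remains to show that the function
$$R(z)\colonequals\frac{A_{m}(0)}{\mathrm{B}(m,b)}\int_{z}^{1}w^{m-1}(1-w)^{b-1}\,\d w-A_{m}(z)+z^{m}A_{0}(z)$$
is nonnegative on $[0,1]$.  We have $R(0)=R(1)=0$.  Since $A_{m}'(z)=z^{m}A_{0}'(z)$, the substitution $1-w=(1-z)r$ in $A_{0}(z)$ gives
$$R'(z)=z^{m-1}(1-z)^{b-1}\Big(m\int_{0}^{1}\frac{r^{b-2}\,\d r}{\sqrt{1-(1-z)r}}-\frac{A_{m}(0)}{\mathrm{B}(m,b)}\Big).$$
The expression in parentheses is decreasing in $z$.  So $R$ first increases and then decreases, and $R\geq0$.
\end{proof}

\begin{lemma}[\embolden{Weighted Poincar\'{e} Inequality}]\label{lemma4}
For all $\varphi\in L_{2}(\gamma_{k};\R)$,
\begin{equation}\label{poin}
\E_{\gamma}[V\varphi^{2}]-\frac{(\E_{\gamma}[V\varphi])^{2}}{\E_{\gamma}V}\leq\sum_{d\geq0}(1-\lambda_{d})W_{d}(\varphi).
\end{equation}
Moreover, $\Stab_{\rho}^{(k)}(\fopt)=1-\E_{\gamma}V=\P(\chi_{1}^{2}\leq t\chi_{k}^{2})$.
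\end{lemma}
\begin{proof}
Fix $\alpha$ with parity $\sigma$.  We claim that
\begin{equation}\label{schur}
\sum_{\alpha'}C(e_{\alpha},e_{\alpha'})y_{\alpha'}=C(e_{\alpha},\psi_{\sigma})\leq(1-\lambda_{\abs{\alpha}})y_{\alpha}.
\end{equation}
The inequality is Lemma \ref{lemma3}.  The equality needs a little care, since $\psi_{0}\notin L_{2}(\gamma_{2})$.  Let $\psi_{\sigma}^{T}$ be obtained from $\psi_{\sigma}$ by restricting the integral for $1/\vnorm{x}$ in \eqref{trunc} to $\tau\leq T$.  Then $\psi_{\sigma}^{T}\in L_{2}(\gamma_{k})$, so $C(e_{\alpha},\psi_{\sigma}^{T})=\sum_{\alpha'}C(e_{\alpha},e_{\alpha'})\E_{\gamma}[\psi_{\sigma}^{T}e_{\alpha'}]$.  Only indices $\alpha'$ of parity $\sigma$ contribute.  For these, $\E_{\gamma}[\psi_{\sigma}^{T}e_{\alpha'}]$ is nonnegative and increases to $y_{\alpha'}$ as $T\to\infty$, by \eqref{coef}.  So \eqref{schur} follows from Lemma \ref{lemma2} and monotone convergence in the sum, together with dominated convergence in $C(e_{\alpha},\psi_{\sigma}^{T})$.

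Let $\varphi=\sum_{\alpha}\varphi_{\alpha}e_{\alpha}$ be a polynomial.  Lemma \ref{lemma2} and the inequality $2\varphi_{\alpha}\varphi_{\alpha'}\leq\varphi_{\alpha}^{2}y_{\alpha'}/y_{\alpha}+\varphi_{\alpha'}^{2}y_{\alpha}/y_{\alpha'}$ give
$$C(\varphi,\varphi)\leq\sum_{\alpha}\frac{\varphi_{\alpha}^{2}}{y_{\alpha}}\sum_{\alpha'}C(e_{\alpha},e_{\alpha'})y_{\alpha'}\stackrel{\eqref{schur}}{\leq}\sum_{\alpha}(1-\lambda_{\abs{\alpha}})\varphi_{\alpha}^{2}.$$
Both sides are continuous on $L_{2}(\gamma_{k})$, so \eqref{poin} holds.

The coordinates of $\fopt$ are the functions $\psi_{\sigma}$ with $\abs{\sigma}=1$.  By the equality case of Lemma \ref{lemma3}, each of them gives equality in \eqref{poin}.  Summing over the coordinates yields $\E_{\gamma}V=1-\Stab_{\rho}^{(k)}(\fopt)$.  Finally, $\E_{\gamma}V=\P(\chi_{1}^{2}>t\chi_{k}^{2})$ by the definition of $V$.
\end{proof}

\section{Proof of Main Theorem}

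\begin{proof}[Proof of Theorem \ref{thm1}]
Let $g\colon\R^{k}\to B^{k}$ satisfy $\E_{\gamma}[Vg]=0$.  Applying Lemma \ref{lemma4} to each coordinate of $g$,
$$\Stab_{\rho}^{(k)}(g)=\vnorm{g}_{\gamma}^{2}-\sum_{d}(1-\lambda_{d})W_{d}(g)\leq\E_{\gamma}\big[(1-V)\vnorm{g}^{2}\big]\leq1-\E_{\gamma}V=\Stab_{\rho}^{(k)}(\fopt).$$
Parts (i) and (iii) now follow from Theorem \ref{thm9} with $q(d)=\lambda_{d}$ and $\omega=V$.

For (ii), let $f_{a}\colonequals\fopt\big(F+a/(1-\vnorm{a})\big)$ when $\vnorm{a}<1$, and let $f_{a}\colonequals a$ when $\vnorm{a}=1$.  Since $F$ has no atoms, dominated convergence shows that this is a sweepout.  The constant functions in it have $\Stab_{\rho}^{(k)}=1$, so the function given by (i) has $\vnorm{a}<1$.

It remains to prove the sharpness assertion.  Put $m(y)\colonequals\E_{\gamma}\fopt(\cdot+y)$ and $w_{d}(y)\colonequals W_{d}(\fopt(\cdot+y))$.  Gaussian integration by parts gives $w_{d}=\vnorm{\nabla^{d}m}^{2}/d!$, and $w_{d}$ is smooth and radial.  Let $\mathcal{L}\colonequals\Delta+\langle y,\nabla\rangle$.  Since $\fopt$ is homogeneous of degree zero, $m(y/\sqrt{2r})$ solves the heat equation in $(y,r)$.  That is, $\mathcal{L}m=0$.  Differentiating, $\mathcal{L}\nabla^{d}m=-d\,\nabla^{d}m$, so
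$$\mathcal{L}w_{d}=2(d+1)w_{d+1}-2dw_{d},\qquad\mathcal{L}(w_{0}+\cdots+w_{d})=2(d+1)w_{d+1}\geq0.$$
A smooth radial function $h(\vnorm{y})$ with $\mathcal{L}h\geq0$ satisfies $(r^{k-1}e^{r^{2}/2}h'(r))'\geq0$, so it is minimized at the origin.  Hence so is
$$\Stab_{\rho}^{(k)}(\fopt(\cdot+y))=\sum_{d\geq0}(\lambda_{d}-\lambda_{d+1})\big(w_{0}(y)+\cdots+w_{d}(y)\big).\qedhere$$
\end{proof}

\section{Proof of Corollaries}

The equality cases come from the following standard bound on the degree one weight.

\begin{lemma}\label{lemma5}
If $f\colon\R^{n}\to B^{k}$, then $W_{1}(f)\leq W_{1}(\fopt)$.  Equality holds only if $f(x)=\fopt(Mx)$ a.e., for some $M$ with $MM^{T}=I$.
\end{lemma}
\begin{proof}
Write $f^{=1}(x)=Lx$, and let $s_{1},\ldots,s_{k}$ be the eigenvalues of $LL^{T}$, so that $W_{1}(f)=\sum_{i}s_{i}$.  Let $X$ be a standard Gaussian vector in $\R^{k}$.  The function $s\mapsto\E(\sum_{i}s_{i}X_{i}^{2})^{1/2}$ is symmetric and strictly concave, so
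$$W_{1}(f)=\E_{\gamma}\langle f,Lx\rangle\leq\E_{\gamma}\vnorm{Lx}=\E\Big(\sum_{i}s_{i}X_{i}^{2}\Big)^{1/2}\leq\sqrt{W_{1}(f)/k}\ \E\vnorm{X}.$$
Since $W_{1}(\fopt)=(\E\vnorm{X})^{2}/k$, the bound follows.  Equality forces the $s_{i}$ to be equal and positive, and it forces $f(x)=Lx/\vnorm{Lx}$ a.e.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor1} and \ref{cor2}]
Let $f\colon\R^{n}\to B^{k}$ be folded.  Define a random variable $Z_{f}\in(0,\infty]$ as follows.  With probability $W_{d}(f)$ it is distributed as $\chi_{d}^{2}/\chi_{k+1}^{2}$, and with probability $1-\vnorm{f}_{\gamma}^{2}$ it is infinite.  Then $\P(Z_{f}\leq t)=\Stab_{\rho}^{(k)}(f)$.  By Theorem \ref{thm1}(iii), $Z_{f}$ stochastically dominates $Z_{\fopt}$, which is distributed as $\chi_{1}^{2}/\chi_{k}^{2}$.

In particular $\E Z_{f}^{s}\geq\E Z_{\fopt}^{s}$ for all $s>0$.  We have $\E(\chi_{j}^{2})^{r}=2^{r}\Gamma(j/2+r)/\Gamma(j/2)$ when $r>-j/2$, and this moment is infinite when $r=-j/2$.  The inequality of Corollary \ref{cor1} follows, as does the assertion about $s=k/2$.

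Next, fix $0<\rho<1$, and let $z,t,b$ be as in Section \ref{secpre}.  By \eqref{beta}, for each $d\geq1$,
$$\E\Big(1-\frac{\chi_{d}^{2}}{t\chi_{k+1}^{2}}\Big)_{+}^{b-1}
=\frac{z^{1-b}}{\mathrm{B}(d/2,b)}\int_{0}^{z}w^{d/2-1}(z-w)^{b-1}\,\d w=z^{d/2}=\rho^{d}.$$
So $\Stab_{\rho}(f)=\E(1-Z_{f}/t)_{+}^{b-1}$ is the expected value of a nonincreasing function of $Z_{f}$.  This proves the first item of Corollary \ref{cor2}.

Both test functions are strictly monotone on $(0,t)$.  So, equality in either result implies that the distribution functions of $Z_{f}$ and $Z_{\fopt}$ agree near $0$.  That is, equality holds in \eqref{main} for all small correlations.  Divide \eqref{main} by $\lambda_{1}$ and let the correlation tend to zero.  Since $W_{0}(f)=0$ and $\lambda_{2}/\lambda_{1}\to0$, we get $W_{1}(f)=W_{1}(\fopt)$, and Lemma \ref{lemma5} applies.  Conversely, $\fopt(M\cdot)$ has the same Hermite weights as $\fopt$.

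Finally, let $f\colon\R^{n}\to B^{k}$ be arbitrary, with even part $f_{e}$ and odd part $f_{o}$.  Since $f_{o}$ takes values in $B^{k}$, for $0<\rho<1$ we have
$$\Stab_{-\rho}(f)=\Stab_{\rho}(f_{e})-\Stab_{\rho}(f_{o})\geq-\Stab_{\rho}(\fopt)=\Stab_{-\rho}(\fopt).$$
Equality requires $f_{e}=0$ and $\Stab_{\rho}(f_{o})=\Stab_{\rho}(\fopt)$.
\end{proof}

\section{Proof of Fourier Tail Bounds}

In this section, $c$ and $C$ denote positive constants that depend only on $k$.

\begin{lemma}\label{lemma6}
Let $u\colon\R^{k}\to\R^{k}$ be a polynomial of degree at most $d$, where $d\geq1$.  If $u(0)=0$ and $\vnorm{u}_{\gamma}\leq1$, then $\kappa\colonequals\E_{\gamma}(1-\vnorm{u})^{2}\geq cd^{-k/2}$.
\end{lemma}
\begin{proof}
Let $U(x)\colonequals u(x)e^{-\vnorm{x}^{2}/4}$.  Differentiating $U$ in $x_{i}$ amounts to applying $\partial_{i}-x_{i}/2=\frac{1}{2}(\partial_{i}-\partial_{i}^{*})$ to $u$, where $\partial_{i}^{*}=x_{i}-\partial_{i}$ is the adjoint in $L_{2}(\gamma_{k})$.  On polynomials of degree at most $j$, this operator has norm at most $\sqrt{j+1}$, and it raises the degree by at most one.  Put $L\colonequals d+k+1$ and $\Lambda\colonequals2\sqrt{d+L}$.  Then $\int\vnorm{\partial_{i}^{L}U}^{2}\,\d x\leq C(\Lambda/2)^{2L}$ for each $i$.  By Plancherel's theorem and the Cauchy-Schwarz inequality,
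$$\int_{\R^{k}\setminus[-\Lambda,\Lambda]^{k}}\vnorm{\xi}\,\vnorm{\widehat{U}(\xi)}\,\d\xi\leq C2^{-L}\Lambda^{1+k/2}\leq C.$$
Fix a Schwartz function $\eta$ such that convolution with $\eta$ is a Fourier multiplier equal to $1$ on $[-1,1]^{k}$, and let $\eta_{\Lambda}\colonequals\Lambda^{k}\eta(\Lambda\cdot)$.  The last display gives $\vnorm{\nabla U}\leq\vnorm{\nabla\eta_{\Lambda}}*\vnorm{U}+C$ pointwise.  Also $\vnorm{U}\leq1+h$, where $h\colonequals\big|1-\vnorm{u}\big|e^{-\vnorm{x}^{2}/4}$ satisfies $\int h^{2}\,\d x\leq C\kappa$.  Therefore
$$\vnorm{\nabla U(x)}\leq C\Lambda\big(1+\Lambda^{k/2}\sqrt{\kappa}\big),\qquad\forall\,x\in\R^{k}.$$
If $\kappa\leq\Lambda^{-k}$, then since $U(0)=0$, we get $\vnorm{u}\leq1/2$ on the ball of radius $c/\Lambda$ about the origin.  So in any case $\kappa\geq c\Lambda^{-k}$, and $\Lambda^{2}\leq Cd$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
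Write $g^{\leq d}\colonequals\sum_{j\leq d}g^{=j}$.  We apply Theorem \ref{thm9} with $q$ the indicator function of $\{0,\ldots,d\}$ and with $\omega\colonequals\sum_{\abs{\alpha}\leq d}e_{\alpha}(0)e_{\alpha}$, so that $\E_{\gamma}[\omega g]=g^{\leq d}(0)$.  If $g\colon\R^{k}\to B^{k}$ and $u\colonequals g^{\leq d}$ vanishes at the origin, then by Lemma \ref{lemma6},
$$1-\vnorm{u}_{\gamma}^{2}=1-2\langle g,u\rangle_{\gamma}+\vnorm{u}_{\gamma}^{2}\geq\E_{\gamma}(1-\vnorm{u})^{2}\geq c_{k}d^{-k/2}.$$
Consequently, every folded $f\colon\R^{n}\to B^{k}$ satisfies
\begin{equation}\label{tail}
\vnorm{f^{\leq d}}_{\gamma}^{2}\leq1-c_{k}d^{-k/2}.
\end{equation}
This proves (i).

For (ii), choose $\rho$ so that $t=d$.  By Lemma \ref{lemma4},
$$\P\big(\chi_{d}^{2}>d\chi_{k+1}^{2}\big)\sum_{j>d}W_{j}(\fopt)\leq1-\Stab_{\rho}^{(k)}(\fopt)=\P\big(\chi_{k}^{2}<\chi_{1}^{2}/d\big)\leq Cd^{-k/2}.$$
The probability on the left is positive and has a positive limit as $d\to\infty$.

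For (iii), let $u(x)\colonequals\sum_{\abs{S}\leq d}\widehat{f}(S)\prod_{i\in S}x_{i}$, and let $Y$ be uniform on $\{-1,1\}^{n}$.  We use the invariance principle \cite{mossel10} in its vector-valued form for Lipschitz functions \cite{isaksson12}: if $u$ is an $\R^{k}$-valued multilinear polynomial of degree at most $d$, with $\vnorm{u}_{\gamma}\leq1$ and influences at most $\epsilon$, and $\Psi\colon\R^{k}\to\R$ is $1$-Lipschitz, then $\abs{\E\Psi(u(Y))-\E_{\gamma}\Psi(u)}\leq\delta$, where $\delta=\delta(k,d,\epsilon)\to0$ as $\epsilon\to0$.  Take $\Psi=\vnorm{\cdot}$.  Let $g\colonequals u/\vnorm{u}$ on $\R^{n}$, with $g\colonequals0$ where $u=0$.  Then $g$ is odd, and $\vnorm{u}_{\gamma}^{2}=\E\vnorm{u(Y)}^{2}=\E\langle f(Y),u(Y)\rangle$.  So
$$\sum_{\abs{S}\leq d}\vnorm{\widehat{f}(S)}^{2}\leq2\E\vnorm{u(Y)}-\vnorm{u}_{\gamma}^{2}\leq2\langle g,u\rangle_{\gamma}-\vnorm{u}_{\gamma}^{2}+2\delta\leq\vnorm{g^{\leq d}}_{\gamma}^{2}+2\delta.$$
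Apply \eqref{tail} to $g$, and choose $\epsilon$ so that $4\delta\leq c_{k}d^{-k/2}$.
\end{proof}

\section{Proof of Euclidean Minimality}

In this section, integrals are over $\R^{k}$ with Lebesgue measure unless stated otherwise.  For $h>0$, define
$$V_{h}(x)\colonequals\P\big(h^{2}\chi_{1}^{2}>\vnorm{x}^{2}\big),\qquad\mu_{h}(\xi)\colonequals\P\big(\chi_{k+1}^{2}<h^{2}\vnorm{\xi}^{2}\big).$$

\begin{lemma}\label{lemma7}
For all $\varphi\in L_{2}(\R^{k};\R^{k})$, $h>0$ and $y\in\R^{k}$,
$$\int V_{h}(x-y)\vnorm{\varphi(x)}^{2}\,\d x-\frac{\vnorm{\int V_{h}(x-y)\varphi(x)\,\d x}^{2}}{\int V_{h}}\leq\int\mu_{h}\vnorm{\widehat{\varphi}}^{2}.$$
\end{lemma}
\begin{proof}
By scaling, translation and density, we may assume that $h=1$, $y=0$ and $\varphi\in C_{c}^{\infty}$ is scalar.  Apply \eqref{poin} to $\varphi_{t}\colonequals\varphi(\sqrt{t}\,\cdot)$, multiply by $(2\pi t)^{k/2}$, and let $t\to\infty$.  Since $V=V_{1}(\sqrt{t}\,\cdot)$, the left side converges to the left side of the lemma.

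Let $\nu_{t}$ be the measure on $[0,\infty)$ with mass $(2\pi t)^{k/2}W_{d}(\varphi_{t})$ at $d/t$, for each $d\in\N$.  Let $X,X'$ be independent standard Gaussian vectors.  For each $r\geq0$, the Laplace transform of $\nu_{t}$ at $r$ is
$$(2\pi t)^{k/2}\,\E\Big[\varphi(\sqrt{t}X)\,\varphi\Big(e^{-r/t}\sqrt{t}X+\sqrt{t(1-e^{-2r/t})}\,X'\Big)\Big].$$
This converges to $\int\varphi\,e^{r\Delta}\varphi=\int e^{-r\vnorm{\xi}^{2}}\abs{\widehat{\varphi}}^{2}$.  So $\nu_{t}$ converges weakly to the image of $\abs{\widehat{\varphi}}^{2}\d\xi$ under $\xi\mapsto\vnorm{\xi}^{2}$.  Finally,
$$1-\lambda_{d}=\P(\chi_{k+1}^{2}<\chi_{d}^{2}/t)=\P(\chi_{k+1}^{2}<d/t)+o(1),$$
uniformly in $d$.  Indeed, both probabilities tend to zero when $d\leq\sqrt{t}$, and the law of large numbers applies to $\chi_{d}^{2}/d$ when $d>\sqrt{t}$.  So the right side converges to $\int\mu_{1}\abs{\widehat{\varphi}}^{2}$.
\end{proof}

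\begin{proof}[Proof of Theorem \ref{thm3}]
The Fourier transform of $xe^{-\tau\vnorm{x}^{2}/2}$ is $-i\xi\tau^{-k/2-1}e^{-\vnorm{\xi}^{2}/(2\tau)}$.  So, by \eqref{trunc} with $t=h^{-2}$,
\begin{equation}\label{ft}
\widehat{V_{h}\fopt}=\mu_{h}K,\qquad K(\xi)\colonequals-i\,\frac{2^{b}\Gamma(b)}{\sqrt{2\pi}}\frac{\xi}{\vnorm{\xi}^{k+1}},\qquad b=\frac{k+1}{2}.
\end{equation}
Letting $h\to\infty$ identifies $K$ as the Fourier transform of $\fopt$, in the principal value sense.  Plancherel's theorem and monotone convergence give
$$\int\mu_{h}\vnorm{K}^{2}=\lim_{R\to\infty}\int\mu_{h}\mu_{R}\vnorm{K}^{2}=\lim_{R\to\infty}\int V_{h}V_{R}=\int V_{h}<\infty.$$

Let $v\colonequals u-\fopt$ and fix $h>0$.  The map $y\mapsto\int V_{h}(x-y)u(x)\,\d x$ is continuous, and it equals $(\int V_{h})y/\vnorm{y}+o(1)$ as $\vnorm{y}\to\infty$.  By Brouwer's theorem it vanishes at some point $y$.  Apply Lemma \ref{lemma7} at this point to $\varphi\colonequals V_{R}\fopt+v$, and let $R\to\infty$.  By dominated convergence and \eqref{ft},
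$$\int V_{h}\leq\int\mu_{h}\vnorm{K+\widehat{v}}^{2}=\int V_{h}+2\int V_{h}\langle\fopt,v\rangle+\int\mu_{h}\vnorm{\widehat{v}}^{2}.$$
Since $\vnorm{u}=1$, we have $2\langle\fopt,v\rangle=-\vnorm{v}^{2}$.  We conclude that
\begin{equation}\label{scale}
\int V_{h}\vnorm{v}^{2}\leq\int\mu_{h}\vnorm{\widehat{v}}^{2},\qquad\forall\,h>0.
\end{equation}
If $v\neq0$, then \eqref{scale} is strict for all large $h$.  To see this, note that $\int(1-V_{h})\vnorm{v}^{2}$ is at least a positive constant times $1/h$, whereas $\int(1-\mu_{h})\vnorm{\widehat{v}}^{2}=O(h^{-k})$ because $\widehat{v}$ is bounded.

We now integrate over $h$, using
$$2s\int_{0}^{\infty}\frac{V_{h}(x)}{h^{2s+1}}\,\d h=\frac{\E(\chi_{1}^{2})^{s}}{\vnorm{x}^{2s}},\qquad
2s\int_{0}^{\infty}\frac{\mu_{h}(\xi)}{h^{2s+1}}\,\d h=\vnorm{\xi}^{2s}\,\E(\chi_{k+1}^{2})^{-s}.$$
Put $c_{k,s}\colonequals\E(\chi_{1}^{2})^{s}/\E(\chi_{k+1}^{2})^{-s}$.  Integrating \eqref{ft} gives $(-\Delta)^{s}\fopt=c_{k,s}\vnorm{x}^{-2s}\fopt$, which is locally integrable since $2s<k$.  Integrating \eqref{scale} then gives
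$$\mathcal{E}_{s}(u)=\int\vnorm{\xi}^{2s}\vnorm{\widehat{v}}^{2}-c_{k,s}\int\frac{\vnorm{v}^{2}}{\vnorm{x}^{2s}}\geq0,$$
with strict inequality unless $v=0$.
\end{proof}

\section{Appendix: Dimension Reduction}\label{secdim}

This section proves Theorem \ref{thm9} and does not use the preceding results.  We first study a smooth finite-dimensional dual of the problem.

Fix $D\in\N$, numbers $q(0)>\cdots>q(D)>0$, and $\delta>0$.  Let $P_{n}$ be the space of polynomial maps $\R^{n}\to\R^{k}$ of degree at most $D$, with the inner product $\langle\cdot,\cdot\rangle_{\gamma}$.  We regard $P_{n-1}$ as the subspace of $P_{n}$ on which $\partial_{n}u=0$.  Define
$$\Phi(y)\colonequals\sqrt{\delta^{2}+\vnorm{y}^{2}}-\delta,\qquad Au\colonequals\sum_{d=0}^{D}\frac{u^{=d}}{q(d)},\qquad J(u)\colonequals2\E_{\gamma}\Phi(u)-\langle u,Au\rangle_{\gamma}.$$
The function $\Phi$ is convex, its derivatives of every positive order are bounded, and
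\begin{equation}\label{phi}
\vnorm{y}-\delta\leq\Phi(y)\leq\langle y,\nabla\Phi(y)\rangle,\qquad\vnorm{\nabla\Phi}\leq1,\qquad0\leq\nabla^{2}\Phi\leq I/\delta.
\end{equation}
So $J$ is smooth on $P_{n}$, and $J(u)\to-\infty$ as $\vnorm{u}_{\gamma}\to\infty$.  For $c\in\R$, denote
$$Y_{n}=Y_{n}(c)\colonequals\{u\in P_{n}\colon J(u)>c\}.$$

\begin{theorem}[\embolden{Lefschetz Theorem for Noise Stability}]\label{thmlef}
Let $n\geq1$ and $c\in\R$.  The pair $(Y_{n},Y_{n-1})$ is $(n-1)$-connected.  That is, if $0\leq j\leq n-1$, then every continuous map $B^{j}\to Y_{n}$ sending $\partial B^{j}$ into $Y_{n-1}$ is homotopic in $Y_{n}$, relative to $\partial B^{j}$, to a map into $Y_{n-1}$.
\end{theorem}

The main point is the following index estimate.  Translations supply one unstable direction for each variable on which a critical point depends, as in \cite{heilman20,hwang21}.  A penalty on the last variable makes rotations supply one for each remaining variable.

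\begin{lemma}[\embolden{Second Variation}]\label{lemma8}
Let $s>0$ and let $J_{s}(u)\colonequals J(u)-s\vnorm{\partial_{n}u}_{\gamma}^{2}$.  If $u\in P_{n}$ is a critical point of $J_{s}$ and $\partial_{n}u\neq0$, then the Hessian of $J_{s}$ at $u$ is positive definite on a subspace of dimension $n$.
\end{lemma}
\begin{proof}
Let $A_{s}\colonequals A+s\partial_{n}^{*}\partial_{n}$, where $\partial_{i}^{*}=x_{i}-\partial_{i}$.  This operator multiplies the Hermite coefficient with index $\alpha\in\N^{n}$ by $1/q(\abs{\alpha})+s\alpha_{n}$.  Criticality says that $\langle\nabla\Phi(u),v\rangle_{\gamma}=\langle A_{s}u,v\rangle_{\gamma}$ for all $v\in P_{n}$.  Half of the Hessian is
$$H(v,v')\colonequals\E_{\gamma}\langle\nabla^{2}\Phi(u)v,v'\rangle-\langle A_{s}v,v'\rangle_{\gamma}.$$
On polynomials of degree at most $D-1$, let $Q$ multiply the degree $d$ part by $1/q(d+1)-1/q(d)$.  Then $Q$ is positive definite, and $\partial_{i}A_{s}=(A_{s}+Q+s\delta_{in})\partial_{i}$.  If $v$ has degree at most $D-1$, then $\partial_{i}^{*}v\in P_{n}$, so
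$$\E_{\gamma}\langle\nabla^{2}\Phi(u)\partial_{i}u,v\rangle=\langle\nabla\Phi(u),\partial_{i}^{*}v\rangle_{\gamma}=\langle A_{s}u,\partial_{i}^{*}v\rangle_{\gamma}=\langle\partial_{i}A_{s}u,v\rangle_{\gamma}.$$
That is,
\begin{equation}\label{trans}
H(\partial_{i}u,v)=\langle Q\partial_{i}u,v\rangle_{\gamma}+s\delta_{in}\langle\partial_{n}u,v\rangle_{\gamma}.
\end{equation}
Since $H$ and $Q$ are symmetric, \eqref{trans} implies that $\langle\partial_{i}u,\partial_{n}u\rangle_{\gamma}=0$ for all $i<n$.  Since $J_{s}$ is invariant under rotations of the first $n-1$ variables, we may assume that $\partial_{1}u,\ldots,\partial_{n}u$ are mutually orthogonal.  Define
$$v_{i}\colonequals\begin{cases}\partial_{i}u&\mbox{if }\partial_{i}u\neq0,\\ x_{i}\,\partial_{n}u&\mbox{if }\partial_{i}u=0.\end{cases}$$
All of these belong to $P_{n}$.  The vectors of the first kind are linearly independent.  If $v=\sum_{i}\xi_{i}\partial_{i}u$, then \eqref{trans} gives $H(v,v)=\langle Qv,v\rangle_{\gamma}+s\xi_{n}^{2}\vnorm{\partial_{n}u}_{\gamma}^{2}$.  So $H$ is positive definite on their span.

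Now suppose that $\partial_{i}u=0$, so that $i<n$.  The reflection in $x_{i}$ fixes $u$, and so it preserves $H$.  It changes the sign of $v_{i}$ and fixes every other $v_{j}$.  Hence $H(v_{i},v_{j})=0$ for all $j\neq i$.  Since $u$ does not depend on $x_{i}$, we have $A_{s}v_{i}=x_{i}(A_{s}+Q)\partial_{n}u$.  Integrating out $x_{i}$ gives
$$H(v_{i},v_{i})=H(\partial_{n}u,\partial_{n}u)-\langle Q\partial_{n}u,\partial_{n}u\rangle_{\gamma}\stackrel{\eqref{trans}}{=}s\vnorm{\partial_{n}u}_{\gamma}^{2}>0.$$
So $v_{1},\ldots,v_{n}$ span the required subspace.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmlef}]
Let $\zeta\colon B^{j}\to Y_{n}$ be the given map.  Its image is compact, so by Sard's theorem we may increase $c$ slightly and assume that $c$ is a regular value of $J|_{P_{n-1}}$.  Since $J$ is proper, the critical points of $J|_{P_{n-1}}$ that lie in $Y_{n-1}$ then form a compact set.  For $\eta>0$, define
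$$\Theta(u)\colonequals\frac{\vnorm{\partial_{n}u}_{\gamma}^{2}+\eta}{J(u)-c},\qquad\forall\,u\in Y_{n}.$$
Choose $\eta$ so small that $\Theta<\delta/2$ on that compact set and on $\zeta(\partial B^{j})$.  The function $\Theta$ is smooth and its sublevel sets are compact.

Let $u_{0}$ be a critical point of $\Theta$ with $\theta\colonequals\Theta(u_{0})\geq\delta/2$.  On $Y_{n}$ we have the identity
$$(J-c)(\Theta-\theta)=\eta+\theta c-\theta J_{1/\theta}.$$
So $u_{0}$ is a critical point of $J_{1/\theta}$, and at $u_{0}$ the Hessian of $\Theta$ is a negative multiple of the Hessian of $J_{1/\theta}$.  If $\partial_{n}u_{0}=0$, then $u_{0}$ would be a critical point of $J|_{P_{n-1}}$, contrary to the choice of $\eta$.  By Lemma \ref{lemma8}, the Hessian of $\Theta$ at $u_{0}$ has at least $n$ negative eigenvalues.

Choose regular values $\theta_{0}<\theta_{1}$ of $\Theta$, with $\delta/2<\theta_{0}<\delta$ and $\theta_{1}>\max\Theta\circ\zeta$.  A $C^{2}$-small perturbation, supported in $\{\theta_{0}<\Theta<\theta_{1}\}$, makes $\Theta$ a Morse function on $\{\theta_{0}\leq\Theta\leq\theta_{1}\}$.  By compactness, the new critical points are close to the old ones, so they have index at least $n$.  Therefore, up to homotopy equivalence, $\{\Theta\leq\theta_{1}\}$ is obtained from $\{\Theta\leq\theta_{0}\}$ by attaching cells of dimension at least $n$ \cite[\S3]{milnor63}.  Since $j<n$, we can deform $\zeta$, relative to $\partial B^{j}$, into $\{\Theta\leq\theta_{0}\}$.

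It remains to deform this set into $Y_{n-1}$.  Let $\Theta(u)\leq\theta_{0}$, let $\overline{u}\in P_{n-1}$ be the Gaussian average of $u$ over $x_{n}$, and let $u_{r}\colonequals\overline{u}+r(u-\overline{u})$ for $0\leq r\leq1$.  Jensen's inequality gives $\E_{\gamma}\Phi(u_{r})\geq\E_{\gamma}\Phi(\overline{u})$.  Taylor's theorem and \eqref{phi} give $\E_{\gamma}\Phi(u)\leq\E_{\gamma}\Phi(\overline{u})+\vnorm{u-\overline{u}}_{\gamma}^{2}/(2\delta)$.  Also $\langle u_{r},Au_{r}\rangle_{\gamma}\leq\langle u,Au\rangle_{\gamma}$.  By the Gaussian Poincar\'{e} inequality in $x_{n}$,
$$J(u_{r})\geq J(u)-\frac{\vnorm{u-\overline{u}}_{\gamma}^{2}}{\delta}\geq J(u)-\frac{\vnorm{\partial_{n}u}_{\gamma}^{2}}{\delta}\geq J(u)-\frac{\theta_{0}}{\delta}\big(J(u)-c\big)>c.$$
This homotopy stays in $Y_{n}$, fixes the points of $P_{n-1}$, and ends in $Y_{n-1}$ at $r=0$.
\end{proof}

For a finite group $G$, let $\mathcal{K}$ be the join of $k+1$ copies of $G$.  Its points are the formal convex combinations $t_{0}g_{0}\oplus\cdots\oplus t_{k}g_{k}$ with $g_{i}\in G$.  It is a $(k-1)$-connected simplicial complex of dimension $k$, and left multiplication by $G$ permutes its simplices freely.  When $G=\{\pm1\}$, it is $S^{k}$ with the antipodal action.  We use the following form of the Borsuk--Ulam theorem, due to \"{O}zaydin and Volovikov.

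\begin{theorem}[{\cite{volovikov96}}]\label{thmbu}
Let $G=(\mathbb{Z}/p\mathbb{Z})^{r}$, with $p$ prime, act orthogonally on $\R^{k}$ with no nonzero fixed vector.  Then there is no continuous $G$-equivariant map $\mathcal{K}\to S^{k-1}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm9}]
Suppose that one of the two assertions fails.  We first construct a group $G$ as in Theorem \ref{thmbu}, an integer $n'>k$, and an $L_{2}$-continuous family of functions $\phi_{a}\colon\R^{n'}\to B^{k}$, $a\in\mathcal{K}$, such that
\begin{equation}\label{family}
\phi_{ga}=g\phi_{a},\qquad S_{q}(\phi_{a})>S^{*},\qquad\forall\,a\in\mathcal{K},\ \forall\,g\in G.
\end{equation}
Here $G$ acts only on the values of a function.

If a sweepout $(f_{a})$ has $S_{q}(f_{a})>S^{*}$ for all $a\in B^{k}$, take $G=\{\pm1\}$.  Assign $f_{a}$ to the point $(a,\sqrt{1-\vnorm{a}^{2}})\in S^{k}$, and assign $-f_{-a}$ to $(a,-\sqrt{1-\vnorm{a}^{2}})$.  The two definitions agree on the equator.  After adding unused variables, \eqref{family} holds.

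If $f$ is folded and $S_{q}(f)>S^{*}$, take the group $G$ of Definition \ref{sweepdef}, and let $n'\colonequals n(k+1)$.  For $a=t_{0}g_{0}\oplus\cdots\oplus t_{k}g_{k}$, define
$$\phi_{a}(x^{(0)},\ldots,x^{(k)})\colonequals f\Big(\sum_{i=0}^{k}\sqrt{t_{i}}\,g_{i}x^{(i)}\Big),\qquad x^{(i)}\in\R^{n}.$$
The linear map inside $f$ has orthonormal rows, so $W_{d}(\phi_{a})=W_{d}(f)$ for all $d$.  Continuity in $a$ follows by approximating $f$ in $L_{2}$ by bounded continuous functions.  Since $f$ is equivariant, \eqref{family} holds.

Since $\mathcal{K}$ is compact, we can choose $D\in\N$ with $q(D)>0$, and $\epsilon,\delta>0$, with the following property.  If $\widetilde{q}(d)\colonequals(1-\epsilon)^{d}q(d)$ for $d\leq D$ and $\widetilde{q}(d)\colonequals0$ for $d>D$, then $S_{\widetilde{q}}(\phi_{a})>S^{*}+2\delta$ for all $a\in\mathcal{K}$.  The sequence $\widetilde{q}$ is positive and strictly decreasing on $\{0,\ldots,D\}$.  Use it to define $A$ and $J$, and let $c\colonequals S^{*}$.  Put $u_{a}\colonequals\sum_{d\leq D}\widetilde{q}(d)\phi_{a}^{=d}$.  Since $\vnorm{\phi_{a}}\leq1$ pointwise,
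$$J(u_{a})\stackrel{\eqref{phi}}{\geq}2\langle\phi_{a},u_{a}\rangle_{\gamma}-2\delta-\langle u_{a},Au_{a}\rangle_{\gamma}=S_{\widetilde{q}}(\phi_{a})-2\delta>S^{*}.$$
So $a\mapsto u_{a}$ is a continuous equivariant map $\mathcal{K}\to Y_{n'}$.

Repeated use of Theorem \ref{thmlef} shows that $(Y_{n'},Y_{k})$ is $k$-connected.  We deform our map into $Y_{k}$ by induction over the skeleta of $\mathcal{K}$.  At each stage, deform one simplex from each $G$-orbit relative to its boundary, copy the deformation to the rest of the orbit, and extend the homotopy to the higher simplices orbit by orbit.  This is possible since $\dim\mathcal{K}=k$, since $G$ permutes the simplices freely, and since $G$ preserves $Y_{n'}$ and $Y_{k}$.  We obtain a continuous equivariant map $\mathcal{K}\to Y_{k}$.

Finally, let $u\in Y_{k}$, and let $g_{u}\colonequals\nabla\Phi(u)$, a function from $\R^{k}$ to $B^{k}$.  Completing the square in each degree,
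$$S^{*}<J(u)\stackrel{\eqref{phi}}{\leq}2\langle g_{u},u\rangle_{\gamma}-\langle u,Au\rangle_{\gamma}\leq S_{\widetilde{q}}(g_{u})\leq S_{q}(g_{u}).$$
By the definition of $S^{*}$, we must have $\E_{\gamma}[\omega g_{u}]\neq0$.  So $u\mapsto\E_{\gamma}[\omega g_{u}]/\vnorm{\E_{\gamma}[\omega g_{u}]}$ is a continuous equivariant map $Y_{k}\to S^{k-1}$.  The composition $\mathcal{K}\to Y_{k}\to S^{k-1}$ contradicts Theorem \ref{thmbu}.
\end{proof}

\end{document}
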